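\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Fr}{\mathscr{F}(\br)}
\newcommand{\Hy}{\mathscr{H}}
\newcommand{\rulebox}[1]{\begin{center}\fbox{\parbox{0.92\textwidth}{\itshape #1}}\end{center}}

\begin{document}

\title{\bf Worst-Case Sample Sizes for Sequential Tests of Multiple Hypotheses When the Likelihood Has Few Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's consecutive sequential probability ratio tests control the risks for composite hypotheses on a real parameter, assuming that the likelihood is unimodal at every sample size. We determine how far this assumption can be weakened for i.i.d.\ observations. Suppose that the likelihood of $n$ observations has at most $r_n$ modes, where $(r_n)$ is non-decreasing and $r_1<\infty$, and that the hypotheses are separated by $\vep$ in squared Hellinger distance. We find, up to absolute constants, the minimax expected sample size in the least favorable family. For a fixed risk $\delta\le 1/4$ and $\vep\to0$, it is of order $1/\vep$ if and only if $(r_n)$ is bounded. It is $O(\vep^{-1}\ln\ln(1/\vep))$ as soon as $r_k<k$ for a single $k$, and it is of order $\vep^{-1}\ln(1/\vep)$ otherwise. An explicit family shows that the iterated logarithm is necessary when unimodality is assumed only up to a fixed sample size $k\ge2$.
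\end{abstract}

\section{Introduction}

Consider i.i.d.\ observations $X_1,X_2,\ldots$ of a random variable $X$ whose density $f(x;\theta)$ depends on a parameter $\theta\in\Theta\subseteq\mathbb{R}$. We wish to decide among $m\ge2$ hypotheses
\begin{equation}\label{hyp}
\Hy_0:\theta\in\Theta_0,\qquad \Hy_1:\theta\in\Theta_1,\qquad\ldots,\qquad \Hy_{m-1}:\theta\in\Theta_{m-1},
\end{equation}
where the $\Theta_i$ are disjoint nonempty subsets of $\Theta$ and the rest of $\Theta$ is an indifference zone. A sequential test, which may be randomized, takes a random number $N$ of observations and then accepts one hypothesis and rejects the others. It must satisfy
\begin{equation}\label{req}
\Pr\{\text{Reject }\Hy_i\mid\theta\}\le\delta\qquad\text{for all }\theta\in\Theta_i,\quad i=0,\ldots,m-1.
\end{equation}
Let $H^2(\theta,\vartheta)=\frac12\int\bigl(\sqrt{f(\cdot;\theta)}-\sqrt{f(\cdot;\vartheta)}\bigr)^2$ be the squared Hellinger distance. We call the hypotheses \emph{$\vep$-separated} if $H^2(\theta,\vartheta)\ge\vep$ whenever $\theta$ and $\vartheta$ lie in different sets $\Theta_i$. For two $\vep$-separated simple hypotheses, the worst-case sample size is of order $\vep^{-1}\ln(1/\delta)$.

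Wald's sequential probability ratio test (SPRT) \cite{Wald} was extended to several hypotheses by Armitage \cite{Armitage}. For ordered composite hypotheses, Chen \cite{Chen} introduced the consecutive sequential probability ratio test (CSPRT), which monitors one likelihood ratio for each pair of neighboring hypotheses. He proved risk bounds that do not deteriorate with the number or the size of the sets $\Theta_i$. Apart from termination of the test, his only assumption is that the likelihood is unimodal in $\theta$ for samples of \emph{every} size. This raises the question of how much of the assumption is needed, by the CSPRT or by any other test. One might allow several modes, or ask for unimodality only in small samples.

The results known to us leave this question open, for three reasons. (i) The optimality theory of multihypothesis tests, from Lorden \cite{Lorden} to Tartakovsky \cite{Tart}, fixes the family and lets the risks tend to zero, so its bounds are not uniform over families. (ii) The bounds of Le Cam \cite{LeCam} and Birg\'e \cite{Birge} require finite local metric entropy. This can fail even under Chen's assumption, as it does when $X=\theta\in\{1,2,\ldots\}$ with probability $\vep$ and $X=0$ otherwise. (iii) The closest results are those of Baraud, Birg\'e and Sart \cite{BBS} and Baraud and Birg\'e \cite{BB} on $\rho$-estimators; see also the recent work of Compton and Li \cite{CL}. Their bound for VC-subgraph classes applies whenever the likelihood of one observation has boundedly many modes. It gives squared Hellinger risk $O(n^{-1}\ln n)$, and hence sample size $O(\vep^{-1}\ln(1/\vep))$ for fixed $\delta$. However, it gains nothing from the shape of the likelihood of two or more observations.

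In this paper, we assume that the likelihood of $n$ observations has at most $r_n$ modes, for an arbitrary non-decreasing sequence with $r_1<\infty$. For $\vep\le1/2$ and $\delta\le1/4$, we show that the minimax expected sample size for $\vep$-separated hypotheses, in the least favorable such family, is within absolute constant factors of
\begin{equation}\label{W}
\frac1\vep\ln\frac{W(\vep)}{\delta},\qquad\text{where}\quad
W(\vep)=\min\left\{\frac{r_1}{\vep},\ \inf_{k:\,r_k<k}\ r_k\Bigl(1+\frac{\ln(1/\vep)}{\ln k}\Bigr)\right\}
\end{equation}
and $\inf\emptyset=\infty$. The upper bound holds for every $m$, and the lower bound holds already for two one-sided hypotheses. For fixed $\delta$ and $\vep\to0$, the main special cases are as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Assumption on the likelihood & Order of the worst-case sample size\\ \hline
unimodal for one observation & $\vep^{-1}\ln(1/\vep)$\\
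unimodal for up to $k$ observations, $k\ge2$ fixed & $\vep^{-1}\ln\ln(1/\vep)$\\
at most $r$ modes for every sample size & $\vep^{-1}\ln(2r)$\\ \hline
\end{tabular}
\end{center}
The upper bound in the first row follows from \cite{BBS,BB}, and the case $r=1$ of the last row is elementary. Our main contributions are both bounds in the second row and the general formula \eqref{W}.

Section \ref{secW} defines the classes of families and examines $W$. Section \ref{secMax} gives a maximal inequality and the resulting confidence sets. Section \ref{secEx} constructs families that are unimodal up to a given sample size, including one on which the CSPRT errs with probability one. Section \ref{secOpt} contains the main theorem, together with versions for tests without an indifference zone and for estimation. Section \ref{secCon} concludes, and the proofs are collected in the appendices.

We use the following conventions. The sample space is standard Borel, and densities are finite and taken with respect to a $\sigma$-finite measure. The likelihood of a sample $(x_1,\ldots,x_n)$, in which values may be repeated, is the function $\theta\mapsto\prod_{i}f(x_i;\theta)$. We write $\Pr\{\cdot\mid\theta\}$ and $\E[\cdot\mid\theta]$ for probability and expectation under $\theta$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants. Those without subscripts may change from one statement to the next.

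\section{Mode Profiles and the Effective Number of Hypotheses}\label{secW}

A function $\varphi$ on $\Theta$ has \emph{at most $r$ modes} if there are no points $t_0<t_1<\cdots<t_{2r}$ in $\Theta$ such that
\begin{equation}\label{pattern}
\varphi(t_j)<\min\{\varphi(t_{j-1}),\varphi(t_{j+1})\}\qquad\text{for every odd }j.
\end{equation}
A unimodal function, that is, one which is non-decreasing up to some point and non-increasing afterwards, has at most one mode. A \emph{profile} is a sequence $\br=(r_n)_{n\ge1}$ of elements of $\{1,2,\ldots,\infty\}$ which is non-decreasing and has $r_1<\infty$. We denote by $\Fr$ the class of all families for which, for every $n$, the likelihood of every sample of size $n$ has at most $r_n$ modes. The value $r_n=\infty$ imposes no condition. We make no assumption of smoothness, common support or bounded likelihood ratios. The i.i.d.\ families of \cite{Chen} have the profile $(1,1,\ldots)$.

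For $0<\vep\le1$, we call the quantity $W(\vep)$ in \eqref{W} the \emph{effective number of hypotheses}. The name is explained by Theorem \ref{thmMain}(III). The function $W$ is non-increasing. Since $r_k<k$ forces $k\ge2$, a term-by-term comparison gives
\begin{equation}\label{Wprop}
r_1\le W(\vep)\le r_1/\vep,\qquad W(\vep/2)\le2W(\vep),\qquad W(\vep^2)\le2W(\vep)^2.
\end{equation}
Every profile falls into one of three cases as $\vep\to0$.
\begin{itemize}
\item[(a)] If $\br$ is bounded, then $W(\vep)\le\sup_nr_n$, as one sees by letting $k\to\infty$ in \eqref{W}.
\item[(b)] If $\br$ is unbounded and $r_k<k$ for some $k$, then $W(\vep)=O(\ln(1/\vep))$. Moreover $W(\vep)\to\infty$, because only finitely many $r_k$ lie below any given bound.
\item[(c)] If $r_k\ge k$ for all $k$, then $W(\vep)=r_1/\vep$.
\end{itemize}
In particular, no profile produces a growth rate strictly between $\ln(1/\vep)$ and $1/\vep$.

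\section{Maximal Inequality and Confidence Sets}\label{secMax}

Our upper bounds rest on the following inequality, which moves a maximum over the parameter inside an expectation.

\begin{theorem}\label{thmMax}
Consider a family in $\Fr$, a point $\theta^*\in\Theta$ and a finite nonempty set $S\subseteq\Theta$. For $x$ with $f(x;\theta^*)>0$, put
\[
z(x,\theta)=\min\left\{1,\ \Bigl|\ln\frac{f(x;\theta)}{f(x;\theta^*)}\Bigr|\right\}.
\]
If $0<v\le1$ and $\E[z(X,\theta)^2\mid\theta^*]\le v$ for all $\theta\in S$, then
\[
\E\Bigl[\max_{\theta\in S}z(X,\theta)^2\Bigm|\theta^*\Bigr]\le4000\,W(v)^6\,v.
\]
\end{theorem}

The proof is in Appendix \ref{appMax}. The idea is that the left side can greatly exceed $v$ only if the log-likelihoods of different observations have spikes at different places. If these spikes have comparable heights, then $r_k+1$ observations produce too many modes. Unequal heights can be balanced by repeating observations, as far as the sample size $k$ permits. What remains is the number of heights between $\sqrt v$ and $1$ that cannot be balanced against one another.

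Only the logarithm of the factor $W(v)^6$ will matter. The use of the size of a local envelope in place of a factor $\ln n$ goes back to Alexander \cite{Alexander} and Gin\'e and Koltchinskii \cite{GK}. The point of Theorem \ref{thmMax} is that the number of modes controls this envelope.

Our confidence sets are centered at the $\rho$-estimator of \cite{BBS,BB}. Let $\Theta^\circ$ be a countable subset of $\Theta$ that is dense for $H$. Such a set exists because $L^2$ of the sample space is separable. With the convention $0/0=0$, define
\[
T_n(\theta,\vartheta)=\sum_{i=1}^n\frac{\sqrt{f(X_i;\vartheta)}-\sqrt{f(X_i;\theta)}}{\sqrt{f(X_i;\vartheta)}+\sqrt{f(X_i;\theta)}},\qquad
\Gamma_n(\theta)=\sup_{\vartheta\in\Theta^\circ}T_n(\theta,\vartheta).
\]
Let $\widehat\theta_n$ be the first point, in a fixed enumeration of $\Theta^\circ$, at which $\Gamma_n<1+\inf_{\Theta^\circ}\Gamma_n$. This estimator does not use the profile. Put
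\[
B_n(\vep)=\{\theta\in\Theta:H^2(\widehat\theta_n,\theta)\le\vep/16\}.
\]

\begin{theorem}\label{thmConf}
There is an absolute constant $C_0\ge2$ with the following property. For every family in $\Fr$, all $0<\vep\le1$ and $0<\delta\le1/2$, and all $n\ge C_0\vep^{-1}\ln(W(\vep)/\delta)$,
\[
\Pr\{\theta\in B_n(\vep)\mid\theta\}\ge1-\delta\qquad\text{for all }\theta\in\Theta.
\]
\end{theorem}

Appendix \ref{appConf} contains the proof.

\section{Families Unimodal up to a Given Sample Size}\label{secEx}

We call a family \emph{$k$-unimodal} if the likelihood of every sample of size at most $k$ is unimodal.

\subsection{Failure of Probability Ratios}

For the hypotheses $\theta\le\theta'$ and $\theta\ge\theta''$, the CSPRT is Wald's SPRT of $\theta'$ against $\theta''$. Given $\alpha,\beta\in(0,1)$, it stops when $\prod_{i\le n}f(X_i;\theta'')/f(X_i;\theta')$ leaves $(\beta,1/\alpha)$, and it rejects $\theta\le\theta'$ if the exit is upward. Under Chen's assumptions, this has probability at most $\alpha$ for every $\theta\le\theta'$. The next theorem shows that no finite order of unimodality gives any such bound. It also shows that maximum likelihood cannot replace $\widehat\theta_n$ in Theorem \ref{thmConf}.

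\begin{theorem}\label{thmFail}
Let $k\ge1$ be an integer and let $q=2^{-k-1}$.

(I) There is a $k$-unimodal family on $\Theta=\{1,2,3\}$ for which $\Hy_0:\theta\le2$ and $\Hy_1:\theta\ge3$ are $\frac1{50}$-separated and the following holds for all $\alpha,\beta\in(0,1)$. The CSPRT terminates almost surely under every $\theta$, and $\Pr\{\text{\rm Reject }\Hy_0\mid\theta=1\}=1$.

(II) For every $n$, there is a $k$-unimodal family on $\Theta=\{0,1,\ldots,2^n\}$ for which $\theta=0$ and $\theta\ge1$ are $\frac1{50}$-separated and the following holds. Under $\theta=0$, with probability at least $1-(1-q)^n$, the point $0$ does not maximize the likelihood of $X_1,\ldots,X_n$.
\end{theorem}

The two families are given in Appendix \ref{appFail}.

\subsection{A Family That Is Hard for Every Test}

The next example is our main construction. It applies to all sequential tests.

\begin{theorem}\label{thmHard}
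Let $k,M\ge2$ be integers and let $0<\vep\le\frac1{64}(16kM^3)^{-(3M+2)}$. There is a family of strictly positive probability mass functions on $\{0,1,\ldots,M\}$, continuous in $\theta\in[1,M]$, with the following properties.

(I) The family is $k$-unimodal.

(II) $H^2(\theta,\vartheta)\ge\vep$ whenever $\theta\le j$ and $\vartheta\ge j+1$ for some integer $j$.

(III) Suppose that $M$ is even and $M\ge4096$. If a sequential test of $\theta\le M/2$ against $\theta\ge M/2+1$ has risk at most $1/4$ at $\theta=1,\ldots,M$, then $\E[N\mid\theta]\ge\frac{\ln M}{1024\,\vep}$ at one of these points.
\end{theorem}

The proof is in Appendix \ref{appHard}. In this family, the outcome $i\ge1$ has probability of order $\vep\gamma^{-2i}$ for a small number $\gamma$, and its log-likelihood has a spike of height $\gamma^i$ at $\theta=i$. All the spikes therefore carry about the same information. To the right of its spike, each log-likelihood decreases just fast enough to hide the smaller spikes of $k-1$ other observations. These slopes carry almost no information, so a test must in effect search among $M$ nearly orthogonal alternatives. For fixed $k$ one can take $M$ of order $\ln(1/\vep)/\ln\ln(1/\vep)$, which gives $\ln M\sim\ln\ln(1/\vep)$.

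\section{Worst-Case Sample Sizes}\label{secOpt}

\subsection{Composite and Simple Hypotheses}

Any two points of $B_n(\vep)$ satisfy $H^2\le\vep/4$. For $\vep$-separated hypotheses, $B_n(\vep)$ thus meets at most one of the sets $\Theta_i$, and the following rule is well defined.

\rulebox{Take $n=\lceil C_0\vep^{-1}\ln(W(\vep)/\delta)\rceil$ observations. Accept $\Hy_i$ if $B_n(\vep)$ meets $\Theta_i$. If it meets none of these sets, accept $\Hy_0$.}

Our main theorem says that, in the worst case over $\Fr$, no sequential test improves on this rule by more than a constant factor.

\begin{theorem}\label{thmMain}
Let $\br$ be a profile, $0<\vep\le1/2$ and $0<\delta\le1/4$.

(I) For every family in $\Fr$ and any number of $\vep$-separated hypotheses \eqref{hyp}, the above test satisfies \eqref{req}.

(II) There are a family in $\Fr$ with finite $\Theta$ and two $\vep$-separated hypotheses of the form $\theta\le\theta_1$ and $\theta>\theta_1$ such that every sequential test satisfying \eqref{req} has
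\[
\max_{\theta\in\Theta}\E[N\mid\theta]\ge\frac c\vep\ln\frac{W(\vep)}\delta.
\]

(III) Let $m\ge2$. For at most $m$ simple $\vep$-separated hypotheses from a family in $\Fr$, the worst-case minimax expected sample size under \eqref{req} is within absolute constant factors of
\[
\frac1\vep\ln\frac{\min\{m,W(\vep)\}}\delta.
\]
\end{theorem}

The proof is given in Appendix \ref{appMain}. Together with cases (a)--(c) of Section \ref{secW}, the theorem yields the statements in the abstract. For the $k$-unimodal profile with $k\ge2$, we have $W(\vep)=1+\ln(1/\vep)/\ln k$ when $\vep\le1/2$. To guarantee the order $1/\vep$ at a fixed risk, it is therefore necessary and sufficient to assume unimodality up to a sample size that is a positive power of $1/\vep$. Any fixed power will do.

The lower bounds concern the least favorable family with a given profile. A particular family, such as the Cauchy location family, may have many modes and still be easy to test.

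\subsection{Hypotheses without an Indifference Zone}

Now let the hypotheses \eqref{hyp} be arbitrary. For $\theta\in\Theta_i$, let $\vep_\theta$ be the infimum of $H^2(\theta,\vartheta)$ over $\vartheta\in\bigcup_{j\ne i}\Theta_j$. We use a multistage test with sample sizes
\[
n_\ell=\left\lceil C_02^\ell\ln\frac{\ell(\ell+1)W(2^{-\ell})}{\delta}\right\rceil,\qquad\ell=1,2,\ldots.
\]

\rulebox{Stop at the first stage $\ell$ at which $B_{n_\ell}(2^{-\ell})$ meets at most one of the sets $\Theta_i$. Accept the corresponding hypothesis, or $\Hy_0$ if there is none.}

\begin{theorem}\label{thmSeq}
For every family in $\Fr$ and $0<\delta\le1/2$, this test satisfies \eqref{req}. For every $\theta\in\bigcup_i\Theta_i$ with $\vep_\theta>0$,
\[
\E[N\mid\theta]\le\frac C{\vep_\theta}\left(\ln\frac{W(\vep_\theta)}\delta+\ln\ln\frac e{\vep_\theta}\right).
\]
If $r_k<k$ for some $k$, the same bound holds with $r_k$ in place of $W(\vep_\theta)$.
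\end{theorem}

Appendix \ref{appSeq} contains the proof. Farrell \cite{Farrell} showed that every test of the sign of a normal mean with risks at most $\delta<1/2$ satisfies $\limsup_{\theta\to0}\theta^2\,\E[N\mid\theta]/\ln\ln(1/|\theta|)>0$. In that problem $\vep_\theta$ is of order $\theta^2$, so the iterated logarithm is needed even under Chen's assumption. Without an indifference zone, unimodality for up to two observations thus gives the same worst-case order in $\vep_\theta$ as unimodality for all sample sizes.

\subsection{Estimation in Hellinger Distance}

Let $R_n$ be the minimax squared Hellinger risk for estimating the distribution of $X$ from $n$ observations in a given family. Estimators are allowed to take values outside the family.

\begin{theorem}\label{thmEst}
Let $\br$ be a profile and put $\rho_n=\min\{1,\ n^{-1}\ln(2W(1/n))\}$.

(I) For every family in $\Fr$ and all $n\ge1$, we have $R_n\le\sup_\theta\E[H^2(\widehat\theta_n,\theta)\mid\theta]\le C\rho_n$.

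(II) There is a single family in $\Fr$ with $R_n\ge c\rho_n$ for all $n\ge1$.
\end{theorem}

The proof is in Appendix \ref{appEst}. For correctly specified one-parameter families, the bound $O(n^{-1}\ln n)$ of \cite{BBS,BB} therefore improves to $O(n^{-1}\ln\ln n)$ when $r_k<k$ for some $k$, and to $O(1/n)$ when $\br$ is bounded. For each fixed $k\ge2$, some $k$-unimodal family has minimax risk of exact order $n^{-1}\ln\ln n$.

\section{Conclusion}\label{secCon}

We have determined, up to absolute constants, the worst-case cost of weakening the unimodality assumption of \cite{Chen} for i.i.d.\ observations. The risk bound of the CSPRT for composite hypotheses does not follow from unimodality up to any finite sample size. A different test loses only an iterated logarithm once unimodality holds for up to two observations, and no sequential test avoids this loss for all such families. The loss disappears exactly when the profile is bounded.

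\appendix

\section{Proof of Theorem \ref{thmMax}}\label{appMax}

All expectations are taken under $\theta^*$, and we consider only points $x$ with $f(x;\theta^*)>0$. Write
\[
Z(x,\theta)=\ln\frac{f(x;\theta)}{f(x;\theta^*)}\in[-\infty,\infty),\qquad a(x)=\max_{\theta\in S}z(x,\theta).
\]
If $W(v)=r_1/v$, the theorem follows from $a\le1$. It therefore suffices to fix $k$ with $r:=r_k<k$ and to prove that
\begin{equation}\label{goal}
\E[a(X)^2]\le4000\,r^6\Bigl(1+\frac{\ln(1/v)}{\ln k}\Bigr)v.
\end{equation}
Put $J=\lfloor k/(r+1)\rfloor\ge1$ and $\lambda=1/(8r)$. For $0<b\le1$, define
\[
A_b=\{x:\ b/(2J)<a(x)\le b\},\qquad I(x)=\{\theta\in S:\ z(x,\theta)>\lambda a(x)\}.
\]
Since $\lambda a(x)<1$, we also have $I(x)=\{\theta\in S:|Z(x,\theta)|>\lambda a(x)\}$. We first prove two lemmas.

\begin{lemma}\label{lemMeet}
Among any $4r+1$ points $x$ of $A_b$, not necessarily distinct, there are two whose sets $I(x)$ intersect.
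\end{lemma}

\begin{pf}
For $x\in A_b$, let $\nu(x)=\lceil b/(2a(x))\rceil$. Then $1\le\nu(x)\le J$ and $b/2\le\nu(x)a(x)\le b$. For the last inequality, note that $\nu(x)=1$ if $a(x)\ge b/2$, and that $\nu(x)a(x)<b/2+a(x)<b$ otherwise. Choose $t(x)\in S$ with $z(x,t(x))=a(x)$. Then $t(x)\in I(x)$, and
\begin{equation}\label{spike}
\nu(x)|Z(x,t(x))|\ge b/2,\qquad\qquad\nu(x)|Z(x,\theta)|\le\lambda b\quad\text{for }\theta\in S\setminus I(x).
\end{equation}
Suppose that the $4r+1$ sets are pairwise disjoint. For some $2r+1$ of the points, the numbers $Z(x,t(x))$ have the same sign. Label these points $x_0,\ldots,x_{2r}$ so that $t_j=t(x_j)$ is strictly increasing in $j$. Note that $t_j\notin I(x_i)$ for $i\ne j$, and that $(2r+1)\lambda<1/2$.

If the sign is positive, form the sample that contains $\nu(x_j)$ copies of $x_j$ for each even $j$. Its size is at most $(r+1)J\le k$. Up to an additive constant, its log-likelihood is $L(\theta)=\sum_{j\text{ even}}\nu(x_j)Z(x_j,\theta)$. By \eqref{spike}, for even $i$ and odd $j$,
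\[
L(t_i)\ge b/2-r\lambda b>(r+1)\lambda b\ge L(t_j).
\]
If the sign is negative, form the sample from the $r$ odd indices instead. Then, for even $i$ and odd $j$,
\[
L(t_i)\ge-r\lambda b>-b/2+(r-1)\lambda b\ge L(t_j).
\]
In both cases the likelihood of a sample of size at most $k$ satisfies \eqref{pattern}. This is impossible, since $r_n\le r$ for $n\le k$.
\end{pf}

The counting step in the next lemma is adapted from Alon's argument for piercing unions of intervals \cite{Alon}.

\begin{lemma}\label{lemBlock}
For every $b\in(0,1]$, we have $\E[a(X)^2\mathbf{1}\{X\in A_b\}]\le3840\,r^5v$.
\end{lemma}

\begin{pf}
A \emph{run} of a subset of $S$ is a maximal block of consecutive elements of $S$ contained in it. Since $Z(x,\cdot)$ has at most $r$ modes, each of the sets $\{Z(x,\cdot)>\lambda a(x)\}$ and $\{Z(x,\cdot)\ge-\lambda a(x)\}$ has at most $r$ runs. The complement of the second set then has at most $r+1$ runs. Hence $I(x)$ has at most $2r+1$ runs.

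Let $\mu$ be the expectation to be bounded, and assume that $\mu>0$. Let $Y,Y'$ be independent with density $a^2\mathbf{1}_{A_b}/\mu$ with respect to the law of $X$. Put $p=\max_{\theta\in S}\Pr\{\theta\in I(Y)\}$. Applying Lemma \ref{lemMeet} to $4r+1$ independent copies of $Y$, we obtain
\[
\Pr\{I(Y)\cap I(Y')\ne\emptyset\}\ge\binom{4r+1}2^{-1}\ge\frac1{10r^2}.
\]
If two subsets of $S$ intersect, then the left endpoint of a run of one of them lies in the other. By independence, the same probability is therefore at most $2(2r+1)p\le6rp$. Thus $p\ge1/(60r^3)$. At a point $\theta$ attaining $p$,
\[
v\ge\E[z(X,\theta)^2]\ge\lambda^2\,\E\bigl[a(X)^2\mathbf{1}\{X\in A_b,\ \theta\in I(X)\}\bigr]=\lambda^2\mu p\ge\frac\mu{3840\,r^5}.
\]
\end{pf}

To prove \eqref{goal}, apply Lemma \ref{lemBlock} to each of the numbers $b=(2J)^{-j}$, $j\ge0$, that exceed $\sqrt v$. Outside the corresponding sets $A_b$, we have $a^2\le v$. Since $k<(r+1)(J+1)\le2^r\cdot2J\le(2J)^{2r}$, the number of these sets is at most
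\[
1+\frac{\ln(1/v)}{2\ln(2J)}\le1+\frac{r\ln(1/v)}{\ln k}.
\]
Hence $\E[a(X)^2]\le v+3840\,r^5v\,(1+r\ln(1/v)/\ln k)$, which implies \eqref{goal}.

\section{Proof of Theorem \ref{thmConf}}\label{appConf}

We use two standard facts. Let $\mathcal G$ be a countable class of functions with $|g|\le1$ and $\E[g(X)^2]<\sigma^2$, and put $\Delta=\sup_{g\in\mathcal G}|\sum_{i\le n}(g(X_i)-\E[g(X)])|$. Let $N_{[\,]}(\tau)$ be the least number of brackets $\{g:g_-\le g\le g_+\}$ with $\E[(g_+-g_-)^2]<\tau^2$ needed to cover $\mathcal G$. The bracketing inequality \cite[Lemma 3.4.2]{VW} states that
\begin{equation}\label{brack}
\E[\Delta]\le C\bigl(\sqrt n\,\mathcal J+\mathcal J^2/\sigma^2\bigr),\qquad\text{where}\quad\mathcal J=\int_0^\sigma\sqrt{1+\ln N_{[\,]}(\tau)}\,d\tau.
\end{equation}
Talagrand's inequality, in the form given in \cite{Massart}, implies that
\begin{equation}\label{tal}
\Pr\{\Delta>C(\E[\Delta]+\sigma\sqrt{ny}+y)\}\le e^{-y}\qquad\text{for }y>0.
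\end{equation}

Fix $\theta^*\in\Theta^\circ$ and work under $\theta^*$. With $Z$ as in Appendix \ref{appMax}, we have almost surely $T_n(\theta^*,\theta)=\sum_ig_\theta(X_i)$, where
\[
g_\theta=\frac{s-1}{s+1}=\tanh\frac{Z(\cdot,\theta)}4,\qquad s=\sqrt{f(\cdot;\theta)/f(\cdot;\theta^*)}.
\]
The inequalities $g_\theta\le(s-1)/2$, $|g_\theta|\le|s-1|$ and $\tanh(1/4)>1/5$, with the concavity of $\tanh$ on $[0,\infty)$, give
\begin{equation}\label{gprop}
\E[g_\theta]\le-\tfrac12H^2(\theta^*,\theta),\qquad\E[g_\theta^2]\le2H^2(\theta^*,\theta),\qquad\tfrac15z(\cdot,\theta)\le|g_\theta|\le z(\cdot,\theta).
\end{equation}

\begin{lemma}\label{lemDev}
Let $u,y>0$, $w=W(\min\{u,1\})$ and $D=\ln(2w)$. With probability at least $1-e^{-y}$, every $\theta\in\Theta^\circ$ with $H^2(\theta^*,\theta)\le u$ satisfies
\[
T_n(\theta^*,\theta)\le-\tfrac n2H^2(\theta^*,\theta)+C\bigl(\sqrt{nu(D+y)}+D+y\bigr).
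\]
\end{lemma}

\begin{pf}
Take finitely many such points $\theta_1<\cdots<\theta_p$. Write $g_j=g_{\theta_j}$, $g_0=0$ and $G=\max_j|g_j|$. By \eqref{gprop}, Theorem \ref{thmMax} applies with $v=\min\{1,50u\}$. It gives $\E[G^2]\le2\cdot10^5w^6u$.

Let $U_j$ and $V_j$ be the sums over $1\le i\le j$ of the positive and negative parts of $g_i-g_{i-1}$, and let $K_j=U_j+V_j$. Then $g_j=U_j-V_j$. For each $x$, the sequence $g_1(x),\ldots,g_p(x)$ has at most $r_1$ modes. After equal neighbors are merged, it has at most $r_1-1$ interior local minima, so it consists of at most $2r_1$ monotone pieces. Consequently $K_p\le G+4r_1G\le5wG$.

Given $\tau>0$, group the indices $j$ by the value of $\lfloor\E[K_j^2]/\tau^2\rfloor$, which is non-decreasing in $j$. If a group has first index $i$ and last index $l$, then $U_i-V_l\le g_j\le U_l-V_i$ throughout the group. This bracket has width $K_l-K_i$. Since $0\le K_i\le K_l$,
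\[
\E[(K_l-K_i)^2]\le\E[K_l^2]-\E[K_i^2]<\tau^2.
\]
Hence $N_{[\,]}(\tau)\le1+\E[K_p^2]/\tau^2\le1+5\cdot10^6w^8u/\tau^2$. With $\sigma=2\sqrt u$ we get $\mathcal J\le C\sqrt{uD}$, and \eqref{brack} gives $\E[\Delta]\le C(\sqrt{nuD}+D)$. By monotone convergence, this bound holds for the whole countable class. The lemma now follows from \eqref{tal} and \eqref{gprop}.
\end{pf}

We turn to the theorem. Apply Lemma \ref{lemDev} with $u_j=2^j\vep/16$ and $y_j=2^j\ln(2/\delta)$ for all $j\ge0$. The exceptional events have total probability at most $\sum_j(\delta/2)^{2^j}\le\delta$. By \eqref{Wprop}, the corresponding values $D_j$ are at most $\ln(32W(\vep))$. Since $\delta\le1/2$,
\[
D_j+y_j\le7\cdot2^j\ln(W(\vep)/\delta)\le112\,nu_j/C_0.
\]
Choose $C_0$ so large that the error term in Lemma \ref{lemDev} is at most $nu_j/8$ for all $j$, and that $nu_0\ge8$. Outside the exceptional events, every $\theta\in\Theta^\circ$ then satisfies
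\[
T_n(\theta^*,\theta)\le
\begin{cases}
nu_0/8&\text{if }H^2(\theta^*,\theta)\le u_0,\\
-nu_{j-1}/2+nu_j/8\le-nu_0/4&\text{if }u_{j-1}<H^2(\theta^*,\theta)\le u_j,\ j\ge1.
\end{cases}
\]
Thus $\Gamma_n(\theta^*)\le nu_0/8$. If $H^2(\theta^*,\theta)>u_0$, then
\[
\Gamma_n(\theta)\ge T_n(\theta,\theta^*)=-T_n(\theta^*,\theta)\ge nu_0/4\ge\Gamma_n(\theta^*)+1,
\]
so $\theta\ne\widehat\theta_n$. This proves the theorem at the points of $\Theta^\circ$.

For general $\theta\in\Theta$, take $\theta_j\in\Theta^\circ$ with $H(\theta_j,\theta)\to0$. The laws of $(X_1,\ldots,X_n)$ under $\theta_j$ converge in total variation to the law under $\theta$. By the triangle inequality,
\[
\Pr\{H(\widehat\theta_n,\theta)>\sqrt{u_0}+H(\theta_j,\theta)\mid\theta\}\le\delta+o(1).
\]
Letting $j\to\infty$ finishes the proof.

\section{Proof of Theorem \ref{thmFail}}\label{appFail}

We write $L$ for the likelihood of a sample. Note that $q\le1/4$ and $2^{k-1}\cdot4q=1$.

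For (I), use three outcomes with the following probabilities.
\[
\begin{array}{c|ccc}
&\theta=1&\theta=2&\theta=3\\ \hline
\mathsf a&1-q&1/2&1/2\\
\mathsf b&q&1/4&1/2\\
\mathsf c&0&1/4&0
\end{array}
\]
Consider a sample of size at most $k$. If it contains $\mathsf c$, then $L(1)=L(3)=0$. If it contains only $\mathsf a$, then $L$ is non-increasing. Otherwise $L(1)/L(2)\le2^{k-1}\cdot4q=1$ and $L(2)\le L(3)$. So the family is $k$-unimodal. Moreover $H^2(2,3)\ge1/8$ and $H^2(1,3)\ge\frac12(\sqrt{1/2}-\sqrt q)^2\ge1/50$.

The outcomes $\mathsf a,\mathsf b,\mathsf c$ multiply the ratio $L(3)/L(2)$ by $1,2,0$, respectively. Under $\theta=2$, the ratio eventually vanishes. Under $\theta=1$ and $\theta=3$, it is non-decreasing and tends to infinity almost surely. So the test always terminates, and under $\theta=1$ it rejects $\Hy_0$ with probability one.

For (II), let $M=2^n$ and use the outcomes $0,\ldots,M$. Put $f(0;0)=1-q$ and $f(x;0)=q/M$ for $x\ge1$. For $\theta\ge1$, put
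\[
f(0;\theta)=\frac12,\qquad f(x;\theta)=0\ \ (1\le x<\theta),\qquad f(\theta;\theta)=\frac{M+\theta}{4M},\qquad f(x;\theta)=\frac1{4M}\ \ (x>\theta).
\]
The event $\{X\ne0\}$ has probability $q$ under $\theta=0$ and $1/2$ under $\theta\ge1$, which gives the separation as in (I). A sample of zeros has a non-increasing likelihood. For any other sample, let $i$ be its least nonzero value. Then $L$ is non-decreasing on $\{1,\ldots,i\}$ and vanishes beyond $i$. If the sample has size at most $k$, then $L(0)/L(1)\le2^{k-1}\cdot4q=1$, so $L$ is unimodal. If it has size $n$, then $L(i)/L(0)\ge2^{-(n-1)}M>1$. Under $\theta=0$, a nonzero value occurs with probability $1-(1-q)^n$, and (II) follows.

\section{Proof of Theorem \ref{thmHard}}\label{appHard}

We start with a form of the usual $\chi^2$ bound for mixtures (see \cite[Chapter 2]{Tsybakov}) that applies to sequential tests.

\begin{lemma}\label{lemMix}
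Let $M\ge4096$ be even. Suppose that the distributions indexed by $\theta=1,\ldots,M$ have densities $\Lambda_\theta$ with respect to a probability measure $Q$, and that
\begin{equation}\label{gram}
\int\Lambda_\theta^2\,dQ\le e^{128\vep},\qquad\qquad\int\Lambda_\theta\Lambda_\vartheta\,dQ\le e^{128\vep/M}\quad\text{for }\theta\ne\vartheta.
\end{equation}
Then every sequential test of $\theta\le M/2$ against $\theta>M/2$ with risks at most $1/4$ has $\max_\theta\E[N\mid\theta]\ge\ln M/(1024\vep)$.
\end{lemma}

\begin{pf}
Let $n=\lfloor\ln M/(256\vep)\rfloor$. Let $\overline P_0$ and $\overline P_1$ be the laws of $(X_1,\ldots,X_n)$ when $\theta$ is uniform on the lower and the upper half, respectively. By \eqref{gram},
\[
\chi^2(\overline P_i,Q^n)\le\frac2Me^{128n\vep}+e^{128n\vep/M}-1\le\frac2{\sqrt M}+M^{1/(2M)}-1\le\frac1{16}.
\]
Total variation distance is at most $\frac12\sqrt{\chi^2}$, so $\overline P_0$ and $\overline P_1$ are within distance $1/4$. Adjoining independent randomization does not change this. The event that $N\le n$ and the lower half is accepted has probability at most $1/4$ under $\overline P_1$, and hence at most $1/2$ under $\overline P_0$. The event that $N\le n$ and the upper half is accepted has probability at most $1/4$ under $\overline P_0$. Therefore $\overline P_0\{N>n\}\ge1/4$, and $\max_\theta\E[N\mid\theta]\ge(n+1)/4$.
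\end{pf}

\subsection{Construction of the Family}

Put
\[
\gamma=\frac1{16kM^3},\qquad\eta=64\vep\le\gamma^{3M+2},\qquad s=\gamma^{M+1},\qquad\kappa=\frac1{8M^2},\qquad p_i=\eta\gamma^{-2i}\quad(1\le i\le M).
\]
Then $\gamma\le1/256$ and $\sum_ip_i\le2\eta\gamma^{-2M}\le2\gamma^{M+2}$. For $1\le i\le M$, define $u_i$ at the integers $j=1,\ldots,M$ by
\[
u_i(j)=\begin{cases}js&\text{if }j<i,\\ \gamma^i&\text{if }j=i,\\ -k\sum_{t=i+1}^j\gamma^t&\text{if }j>i,\end{cases}
\]
and extend it to $[1,M]$ by linear interpolation. Since $M\gamma\le\kappa$ and $2k\gamma\le\kappa$,
\begin{equation}\label{off}
|u_i(j)|\le\kappa\gamma^i\qquad\text{for all integers }j\ne i.
\end{equation}
In particular, $|u_i|\le\gamma^i$ and $1/2\le e^{u_i}\le2$ on $[1,M]$. The family is
\[
f(i;\theta)=p_ie^{u_i(\theta)}\quad(1\le i\le M),\qquad f(0;\theta)=1-F(\theta),\qquad\text{where}\quad F(\theta)=\sum_{i=1}^Mp_ie^{u_i(\theta)}.
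\]
As $F\le4\gamma^{M+2}\le1/2$, these are strictly positive probability mass functions, continuous in $\theta$.

\subsection{Proof of Statements (I)--(III)}

For $t=2,\ldots,M$, let $d_i(t)$ be the slope of $u_i$ on $(t-1,t)$. From the definition and \eqref{off},
\begin{equation}\label{slopes}
s\le d_i(t)\le\gamma^t\quad(t\le i),\qquad d_t(t)\ge\gamma^t/2,\qquad-2\gamma^i\le d_i(t)\le-k\gamma^t\quad(t>i).
\end{equation}
On $(t-1,t)$ we have $F'=\sum_ip_ie^{u_i}d_i(t)$. Thus $F'\le\gamma^tF\le4\gamma^{M+4}$, and
\[
F'\ge\frac{p_t\gamma^t}4-4\sum_{i<t}p_i\gamma^i\ge\eta\gamma^{-t}\Bigl(\frac14-8\gamma\Bigr)>0.
\]
The slope of $\ln f(0;\theta)$ is therefore negative and at least $-8\gamma^{M+4}\ge-s/k$.

Consider a sample of size at most $k$. If it consists of zeros, its likelihood is decreasing. Otherwise, let $i$ be its least nonzero value. On $(t-1,t)$ with $t\le i$, each nonzero observation contributes at least $s$ to the slope of the log-likelihood, and the zeros together contribute at least $-(k-1)s/k$. So the slope is positive. On $(t-1,t)$ with $t>i$, one observation equal to $i$ contributes at most $-k\gamma^t$, and each of the at most $k-1$ others contributes at most $\gamma^t$. So the slope is negative. The likelihood thus increases on $[1,i]$ and decreases on $[i,M]$, which proves (I).

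For (II), let $i\le j$ be an integer nearest to $\theta$. By \eqref{off}, $u_i(\theta)\ge(1-\kappa)\gamma^i/2\ge3\gamma^i/8$. Since $\vartheta\ge i+1$, we have $u_i(\vartheta)\le0$. Keeping only the outcome $i$ in the Hellinger sum gives
\[
H^2(\theta,\vartheta)\ge\frac{p_i}2\bigl(e^{3\gamma^i/16}-1\bigr)^2\ge\frac{9\eta}{512}\ge\vep.
\]

For (III), we verify \eqref{gram} with $Q(i)=p_i$ for $i\ge1$ and $Q(0)=1-\sum_ip_i\ge1/2$. Norms and inner products are those of $L^2(Q)$. For integer $\theta$, write
\[
\Lambda_\theta-1=\xi_\theta+\zeta_\theta,\qquad\text{where}\quad\xi_\theta(x)=(e^{\gamma^\theta}-1)\mathbf{1}\{x=\theta\}.
\]
The $\xi_\theta$ are orthogonal, and $\|\xi_\theta\|\le1.1\sqrt\eta$. We have $\zeta_\theta(\theta)=0$, and \eqref{off} gives $|\zeta_\theta(i)|\le2\kappa\gamma^i$ for the other $i\ge1$. Also $|f(0;\theta)-Q(0)|\le2\sum_ip_i\gamma^i\le4\eta\gamma^{-M}$. Hence
\[
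\|\zeta_\theta\|^2\le4M\kappa^2\eta+32\eta^2\gamma^{-2M}\le\frac\eta{16M^3}+32\gamma^{M+2}\eta\le\frac\eta{8M^3}\le\frac\eta{16M^2}.
\]
It follows that $\|\Lambda_\theta-1\|^2\le(1.1+1/8)^2\eta\le128\vep$, and that for $\theta\ne\vartheta$,
\[
\langle\Lambda_\theta-1,\Lambda_\vartheta-1\rangle\le\frac{2.2\,\eta}{4M}+\frac\eta{16M^2}\le\frac{64\vep}M.
\]
Since $\int\Lambda_\theta\Lambda_\vartheta\,dQ=1+\langle\Lambda_\theta-1,\Lambda_\vartheta-1\rangle$, condition \eqref{gram} holds. Lemma \ref{lemMix} now gives (III).

\section{Proof of Theorem \ref{thmMain}}\label{appMain}

\subsection{Proof of the Upper Bounds}

If $\theta\in\Theta_i\cap B_n(\vep)$, the test accepts $\Hy_i$. So (I) follows from Theorem \ref{thmConf}.

For simple hypotheses, we may instead accept one with the largest likelihood. By Markov's inequality for the square root of the likelihood ratio, a given false hypothesis has likelihood at least that of the true one with probability at most $(1-\vep)^n$. Hence $\lceil\vep^{-1}\ln(m/\delta)\rceil$ observations also suffice. The better of the two tests gives the upper bound in (III).

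\subsection{Proof of the Lower Bounds}

Let $w=W(\vep)$ for (II), and let $w=\min\{m,W(\vep)\}$ for (III). We shall find a family in $\Fr$ on $\Theta=\{1,\ldots,M\}$, with $M$ even and $M\le\max\{2,w\}$, that has two properties. First, $H^2\ge\vep$ for any two distinct points. Second, every test of $\theta\le M/2$ against $\theta>M/2$ with risks at most $\delta$ has $\max_\theta\E[N\mid\theta]\ge c\vep^{-1}\ln(w/\delta)$. This proves (II). It also proves the lower bound in (III), because a test of the $M$ simple hypotheses yields a test of the two halves.

Take first $M=2$ and two normal distributions of unit variance whose means differ by $4\sqrt\vep$. A family with two members belongs to every class $\Fr$. Here $H^2=1-e^{-2\vep}\ge\vep$, and the Kullback--Leibler divergence is $8\vep$. Wald's lower bound for the expected sample size \cite{Wald} gives
\begin{equation}\label{two}
\max_\theta\E[N\mid\theta]\ge\frac{1-2\delta}{8\vep}\ln\frac{1-\delta}\delta\ge\frac1{32\vep}\ln\frac1\delta.
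\end{equation}
If $w<2^{48}$, then $\ln(w/\delta)\le25\ln(1/\delta)$ and we are done.

Now assume that $w\ge2^{48}$, and let $M$ be the largest even integer with $M^4\le w$. Then $M\ge4096$ and $w\le M^5$. It is enough to find a pairwise $\vep$-separated family in $\Fr$ on $\{1,\ldots,M\}$ for which the conclusion of Lemma \ref{lemMix} holds. Indeed, that family forces an expected sample size of at least $\ln w/(5120\vep)$, and the larger of this bound and \eqref{two} is at least $c\vep^{-1}\ln(w/\delta)$. Note that every function on $M$ points has at most $M$ modes. There are three cases.

\medskip\noindent\emph{Case 1: $r_1\ge M$.} Let $Q$ be the standard normal distribution on $\mathbb{R}^M$, and obtain the distribution with index $\theta$ by shifting coordinate $\theta$ by $\sqrt{8\vep}$. This family lies in $\Fr$, and distinct points have $H^2=1-e^{-2\vep}\ge\vep$. The two integrals in \eqref{gram} equal $e^{8\vep}$ and $1$, so Lemma \ref{lemMix} applies.

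\medskip\noindent\emph{Case 2: $r_1<M$, and $r_n\ge\min\{n,M\}$ for all $n$.} Here $1/\vep\ge W(\vep)/r_1\ge M^3$. Put $\eta=6\vep$, so that $(M+1)\eta<1$, and let
\[
f(x;\theta)=\eta\,(1+\mathbf{1}\{x=\theta\})\quad(1\le x\le M),\qquad f(0;\theta)=1-(M+1)\eta.
\]
The likelihood of a sample of size $n$ exceeds its minimum at no more than $n$ points. It therefore has at most $\min\{n,M\}$ modes, and the family lies in $\Fr$. Distinct points have $H^2=(\sqrt2-1)^2\eta\ge\vep$. If $Q$ is the average of the $M$ distributions, the two integrals in \eqref{gram} equal $1+\eta\frac{M-1}{M+1}$ and $1-\frac\eta{M+1}$. Again Lemma \ref{lemMix} applies.

\medskip\noindent\emph{Case 3: $r_k<\min\{k,M\}$ for some $k$.} Every such $k$ satisfies $k\ge2$ and
\[
M^4\le W(\vep)\le M\Bigl(1+\frac{\ln(1/\vep)}{\ln k}\Bigr),\qquad\text{so that}\qquad k^{M^3-1}\le\frac1\vep.
\]
Hence there is a largest such $k$. Fix it and put $k'=\max\{k,M\}$. Then $r_n\ge M$ for all $n>k'$. Since $16k'M^3\le16M^4k\le2^{M-1}k\le k^M$, we have
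\[
64\,(16k'M^3)^{3M+2}\le k^{3M^2+2M+6}\le k^{M^3-1}\le1/\vep.
\]
So Theorem \ref{thmHard} applies with $k'$ in place of $k$. Restrict its family to $\{1,\ldots,M\}$. The likelihood is then unimodal for $n\le k'$ and has at most $M\le r_n$ modes for $n>k'$, so the family lies in $\Fr$. Statements (II) and (III) of Theorem \ref{thmHard} give the separation and the required lower bound.

\section{Proof of Theorem \ref{thmSeq}}\label{appSeq}

Let $\theta\in\Theta_i$. A wrong decision at stage $\ell$ implies $\theta\notin B_{n_\ell}(2^{-\ell})$. By Theorem \ref{thmConf}, this has probability at most $\delta/(\ell(\ell+1))$. Summing over $\ell$ gives \eqref{req}.

Suppose that $\vep_\theta>0$, and let $l\ge1$ be the least integer with $2^{-l}\le\vep_\theta$. Then $2^{-l}\ge\vep_\theta/2$. For $j\ge0$,
\[
n_{l+j}\ge C_02^{l+j}\ln(2W(2^{-l}))\ge C_02^l\ln\bigl(2^{2^j}W(2^{-l})\bigr).
\]
By Theorem \ref{thmConf}, we have $\theta\in B_{n_{l+j}}(2^{-l})$ with probability at least $1-2^{-2^j}$. On this event, every point $\vartheta$ of $B_{n_{l+j}}(2^{-l-j})$ satisfies $H^2(\theta,\vartheta)\le2^{-l}/4<\vep_\theta$, so the test has stopped by stage $l+j$.

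From one stage to the next, the argument of the logarithm in $n_\ell$ grows by a factor of at most $6$, by \eqref{Wprop}. This argument is at least $4$, so its logarithm at most triples, and $n_{\ell+1}\le6n_\ell$. Therefore
\[
\E[N\mid\theta]\le n_l+\sum_{j\ge0}n_{l+j+1}2^{-2^j}\le n_l\Bigl(1+\sum_{j\ge0}6^{j+1}2^{-2^j}\Bigr)\le Cn_l.
\]
The stated bound follows from $2^l\le2/\vep_\theta$, $l\le2\ln(e/\vep_\theta)$ and $W(2^{-l})\le2W(\vep_\theta)$. If $r_k<k$, then $W(\vep_\theta)\le2r_k\ln(e/\vep_\theta)$, which gives the last assertion.

\section{Proof of Theorem \ref{thmEst}}\label{appEst}

Put $D_n=\ln(2W(1/n))$. For $y>0$, let $\vep=C_0(D_n+y)/n\ge1/n$. If $\vep\le1$, Theorem \ref{thmConf} with $\delta=e^{-y}/2$ gives $\Pr\{H^2(\widehat\theta_n,\theta)>\vep\mid\theta\}\le e^{-y}$. If $\vep>1$, the same inequality is trivial. Integrating over $y$ and using $H^2\le1$ proves (I).

For (II), fix $n$ and put $\vep=c_1\rho_n$, where $c_1=\min\{1/2,c/5\}$ and $c$ is the constant in Theorem \ref{thmMain}(II). We claim that $\ln(2W(\vep))\ge D_n/4$. If $D_n\le\sqrt n$, then $\vep\le n^{-1/2}$, and \eqref{Wprop} gives $2W(1/n)\le(2W(\vep))^2$. If $D_n>\sqrt n$, then $W(1/n)\le r_1n\le nW(\vep)$ and $\ln n\le\frac34\sqrt n\le\frac34D_n$. The claim follows in both cases.

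Take the family of Theorem \ref{thmMain}(II) for this $\vep$ and $\delta=1/4$. Every test with risks at most $1/4$ has maximal expected sample size at least $cD_n/(4\vep)>n$. Suppose that an estimator based on $n$ observations had maximal risk at most $\vep/16$. By Markov's inequality, its Hellinger distance from the true distribution would be less than $\sqrt\vep/2$ with probability at least $3/4$. Accepting the hypothesis that contains a nearest member of the family would then give a test with $n$ observations and risks at most $1/4$. This is impossible, so $R_n\ge\vep/16$ for this family.

Finally, place the families obtained for $n=1,2,\ldots$ on disjoint sample spaces and on consecutive blocks of integer parameters. The likelihood of any sample vanishes outside a single block. In \eqref{pattern}, the likelihood is positive at $t_0$ and $t_{2r}$, so any such pattern lies within one block. The union therefore belongs to $\Fr$, and it satisfies $R_n\ge c_1\rho_n/16$ for every $n$.

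\end{document}
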